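\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\smartpar}[1]{\medskip\noindent{\bf #1}}
\newcommand{\Nat}{\mathbb{N}_0}
\newcommand{\init}{\mathsf{init}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\ERR}{\mathit{ERR}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Short Proofs for Deadlock Detection in\\
Disjunctive Systems and Broadcast Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobs, Sakr and V\"olp showed that parameterized deadlock detection is in
EXPTIME for disjunctive systems and undecidable for broadcast protocols. We
give short, self-contained proofs of both statements. The upper bound follows
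from the fact that a reachable configuration stays reachable when its process
counts are multiplied. The proof also covers transitions guarded by their own
source state. It yields a sound, complete and terminating repair procedure
for disjunctive systems with upward-closed error sets, with no use of
well-quasi-orders. For undecidability, we simulate a two-counter machine with
one broadcast per instruction. This reduction needs no leader, no rendezvous
and no intermediate model.
\end{abstract}

\section{Introduction}

A protocol that is meant to run on any number of processes may get stuck for
some numbers and work for others. \emph{Parameterized deadlock detection} asks
whether it can get stuck for at least one. The question arises in automatic
repair, where transitions are deleted to exclude errors, and every deletion
may create a deadlock.

Jacobs, Sakr and V\"olp~\cite{JSV} showed that the answer depends on how
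processes communicate. If they only observe each other through disjunctive
guards, the problem is in EXPTIME. If they can broadcast, it is undecidable.
In this paper we reprove these results with less machinery.

\smartpar{Challenges.}
A complete proof along the lines of~\cite{JSV} has three sources of work.
\begin{itemize}
\item[\textbf{C1}] The upper bound lifts runs of a $01$-counter abstraction by
repeatedly halving an exponential population. This requires that no transition
is guarded by its own source state. The general case is left to a
transformation that is asserted without proof.
\item[\textbf{C2}] Repair uses a second theory to find errors, namely
well-structured transition systems, together with a case analysis that
computes bases of predecessor sets.
\item[\textbf{C3}] Undecidability is imported from reachability in affine
vector addition systems with states (VASS). Such a system is normalized,
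simulated by a controller through rendezvous and broadcasts, and followed by a
gadget that tests all counters for zero.
\end{itemize}

\smartpar{High-Level Proof Ideas.}
We answer \textbf{C1} and \textbf{C2} with one observation. Processes of a
disjunctive system can be cloned, so a state that is occupied at all may be
assumed to hold as many processes as the next step needs. The few processes
that must not be cloned are counted exactly. For \textbf{C3}, every process
stores the program counter of a two-counter machine and at most one unit of
one counter. A process that is able to execute an instruction does so and
announces it.

\smartpar{An Example.}
Consider a machine that increments counter $1$, tests it for zero, and then
halts in location $h$. The test fails, so the machine never reaches $h$. Two
processes can nevertheless announce both instructions:
\[
\begin{pmatrix}\ell_0,0\\ \ell_0,0\end{pmatrix}
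\xrightarrow{\inc_1}
\begin{pmatrix}\ell_1,1\\ \ell_1,0\end{pmatrix}
\xrightarrow{\zero_1}
\begin{pmatrix}h,\bot\\ h,0\end{pmatrix}.
\]
The first process holds a unit of counter $1$ when it hears that this counter
is zero. It switches to $\bot$, where it can loop forever. Thus a false
announcement rules out a deadlock.

\smartpar{Contributions.}
The results are those of~\cite{JSV}, and our contribution is their proofs. For
disjunctive systems, we show that the $01$-counter system detects deadlocks
exactly if no replicated process has a transition guarded by its source state
(Theorem~\ref{thm:01}), and that deadlock detection is in EXPTIME without this
assumption (Theorem~\ref{thm:exp}). The same two lemmas give a variant of the
repair algorithm of~\cite{JSV} for upward-closed error sets
(Theorem~\ref{thm:repair}). For broadcast protocols, we derive undecidability
directly from Minsky's theorem (Theorem~\ref{thm:bc}).
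Section~\ref{sec:related} credits the ideas that we reuse.

\section{System Model}

We begin with disjunctive systems and postpone broadcasts to
Sect.~\ref{sec:bc}, which can be read on its own. For a vector $x\in\Nat^Q$,
let $\supp x=\{p\mid x(p)>0\}$. The unit vector of $p$ is $u_p$. Order and
minimum are componentwise.

\smartpar{Processes.}
Two \emph{templates} $A$ and $B$ have disjoint finite state sets $Q_A,Q_B$
with union $Q$. Template $U\in\{A,B\}$ has an initial state $\init_U$ and
transitions $\delta_U\subseteq Q_U\times 2^Q\times Q_U$. Let
$\delta=\delta_A\cup\delta_B$ and $b=|Q_B|$. A process in $p$ may take
$(p,g,q)$ if some \emph{other} process is in a state of the \emph{guard} $g$.
A \emph{self-guard} is a transition $(p,g,q)\in\delta_B$ with $p\in g$.

\smartpar{Counter System.}
The \emph{counter system} $M$ describes the systems $A\,{\parallel}\,B^n$ for
all $n\ge1$. A \emph{configuration} is a vector in $\Nat^Q$ whose entries on
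$Q_A$ sum to $1$. The initial configurations are
$u_{\init_A}+n\,u_{\init_B}$ with $n\ge1$. Each $(p,g,q)\in\delta$ induces the
steps
\[
x+u_p\;\to\;x+u_q\qquad\text{whenever } g\cap\supp x\ne\emptyset .
\]
Here $x$ counts the processes that stand still. Hence
\begin{equation}\label{eq:enabled}
(p,g,q)\text{ is enabled in }s\iff\exists z\in g:\ s\ge u_p+u_z .
\end{equation}

\smartpar{Deadlocks.}
In any transition system, a state is \emph{reachable} if a path leads to it
from an initial state, and \emph{dead} if it has no successor. A
\emph{deadlocked run} is a path from an initial state to a dead one.
\emph{Deadlock detection} asks, given the templates, whether $M$ has such a
run.

\section{Deadlock Detection in Disjunctive Systems}

We first show that forgetting multiplicities is exact for reachability
(Sect.~\ref{sec:abs}). We then treat deadlocks without self-guards
(Sect.~\ref{sec:01}) and with them (Sect.~\ref{sec:general}).

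\subsection{Forgetting Multiplicities}\label{sec:abs}

\smartpar{Marked Processes.}
For $r\ge0$, let $M_r$ be the system $M$ in which $A$ and at most $r$ of the
$B$-processes are \emph{marked}. Its states are pairs $(e,c)$, where $e$
counts the marked processes and $c$ the others. A pair is initial if $e+c$ is
initial in $M$. A transition $(p,g,q)$ induces the steps
\begin{align}
(x+u_p,\,d)&\;\to\;(x+u_q,\,d),\label{eq:marked}\\
(x,\,d+u_p)&\;\to\;(x,\,d+u_q)\qquad(p\in Q_B),\label{eq:unmarked}
\end{align}
whenever $g$ meets $\supp(x+d)$. Note that $M_0$ is just $M$.

Unmarked processes can move in batches. If \eqref{eq:unmarked} is a step and
$\supp y=\supp d$, then for every $j\ge1$
\begin{equation}\label{eq:batch}
(x,\,y+j\,u_p)\;\to^*\;(x,\,y+j\,u_q),
\end{equation}
since $x+y$ stands still and satisfies the guard throughout.

\smartpar{Abstraction.}
Let $\alpha(e,c)=(e,\supp c)$. The states, initial states and steps of the
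finite system $\hat M_r$ are the images under $\alpha$ of those of $M_r$.
Thus its steps are
\begin{equation}\label{eq:abstract}
\begin{aligned}
(x+u_p,\,X)&\;\to\;(x+u_q,\,X),\\
(x,\,X\cup\{p\})&\;\to\;(x,\,X\cup\{q\})\qquad(p\in Q_B),
\end{aligned}
\end{equation}
whenever $g$ meets $X\cup\supp x$. The set $X\subseteq Q_B$ may contain $p$
or $q$.

\begin{lemma}\label{lem:exact}
Let $r\ge0$.
\begin{enumerate}
\item[(a)] If $(e,c)$ is reachable in $M_r$, then so is $(e,kc)$ for every
integer $k\ge1$.
\item[(b)] The reachable states of $\hat M_r$ are exactly the images of the
reachable states of $M_r$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Multiply the second component by $k$ along a path to $(e,c)$. The first
state stays initial, a step \eqref{eq:marked} stays a step, and a step
\eqref{eq:unmarked} becomes a batch \eqref{eq:batch}.

(b) The image of a path is a path, and the initial states of $\hat M_r$ are
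the images of those of $M_r$. So it suffices to take a step $v\to v'$ of $M_r$
and a reachable $(e,c)$ with image $\alpha(v)$, and to find a reachable state
with image $\alpha(v')$. If the step has the form \eqref{eq:marked}, then
$(e,c)$ can take it too. If it has the form \eqref{eq:unmarked}, then
$c(p)\ge1$, so by (a) we may assume $c(p)>d(p)$. Write $c=y+j\,u_p$ with
$y(p)=d(p)$. Then $j\ge1$ and $\supp y=\supp d$, so the batch
\eqref{eq:batch} leads from $(e,c)$ to a state with image $\alpha(v')$.
\end{IEEEproof}

\subsection{Systems without Self-Guards}\label{sec:01}

The \emph{$01$-counter system} of~\cite{JSV} is $\hat M_0$.\footnote{We follow
the definition given in words in~\cite[Sect.~III-C]{JSV}. In the absence of
self-guards, the formula displayed there agrees with \eqref{eq:abstract},
except that it lets a loop $(p,g,p)$ of $B$ empty the state $p$. Such a step
has no concrete counterpart and has to be left out.} The next statement is
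Theorem~1 of that paper, with its standing assumption made explicit.

\begin{theorem}\label{thm:01}
If there are no self-guards, then $M$ has a deadlocked run if and only if
$\hat M_0$ has one.
\end{theorem}

\begin{IEEEproof}
In \eqref{eq:enabled} only $z\ne p$ matters, as there are no self-guards and
there is only one $A$-process. So enabledness depends only on $\alpha(s)$, and
$s$ is dead if and only if $\alpha(s)$ is. Now apply
Lemma~\ref{lem:exact}(b).
\end{IEEEproof}

\subsection{Arbitrary Disjunctive Systems}\label{sec:general}

A loop $(p,\{p\},p)$ is disabled if $p$ holds one process, and enabled if it
holds two. A deadlock may therefore depend on processes that are alone in
their state. These are the processes that we mark.

A set $P$ of configurations has \emph{threshold} $K\ge1$ if membership of $s$
in $P$ depends only on $\min(s,K)$. The \emph{$K$-representative} of an
abstract state $(e,X)$ is the configuration $e+K\sum_{p\in X}u_p$.

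\begin{lemma}\label{lem:threshold}
Let $P$ have threshold $K$, and let $r=(K-1)b$. Then $M$ reaches $P$ if and
only if $\hat M_r$ reaches a state whose $K$-representative is in $P$.
\end{lemma}

\begin{IEEEproof}
Call $(e,c)$ \emph{large} if all nonzero entries of $c$ are at least $K$. In
this case, $e+c$ is in $P$ if and only if the $K$-representative of
$\alpha(e,c)$ is.

Given a path of $M$ from an initial configuration into $P$, let individual
processes execute it. Mark $A$ and every $B$-process that ends in a state
holding fewer than $K$ processes. This marks at most $r$ of the
$B$-processes, and gives a path of $M_r$ to a large $(e,c)$ with $e+c\in P$.
Its image is the required path of $\hat M_r$.

Conversely, by Lemma~\ref{lem:exact}(b) and (a), every reachable state of
$\hat M_r$ is the image of a reachable large $(e,c)$. Erasing the marks shows
that $M$ reaches $e+c$.
\end{IEEEproof}

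\begin{theorem}\label{thm:exp}
Deadlock detection for disjunctive systems, with or without self-guards, is
decidable in time $8^b$ times a polynomial in the input size. In particular,
it is in EXPTIME.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:enabled}, the set of dead configurations has threshold $2$. By
Lemma~\ref{lem:threshold} it suffices to search $\hat M_b$. This graph has at
most $|Q_A|\binom{2b}{b}2^b\le|Q_A|\,8^b$ states, and \eqref{eq:abstract}
lists at most $3|\delta|$ successors for each.
\end{IEEEproof}

Since states of $\hat M_b$ have polynomial size, the search can also be done
in nondeterministic polynomial space.

\section{Parameterized Repair Algorithm}

Lemma~\ref{lem:threshold} finds errors as well as deadlocks, so repair needs
no separate model checker.

\smartpar{The Repair Problem.}
We are given a disjunctive system, a finite set $\ERR$ of configurations, and
a propositional formula $\Phi$ whose variables are the transitions in
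$\delta$. Let ${\uparrow}\ERR=\{s\mid\exists f\in\ERR: s\ge f\}$. We identify
$\delta'\subseteq\delta$ with the assignment that makes exactly its members
true, and write $M(\delta')$ and $\hat M_r(\delta')$ for the systems that use
only $\delta'$. A \emph{repair} is a model $\delta'$ of $\Phi$ such that
$M(\delta')$ has no deadlocked run and does not reach ${\uparrow}\ERR$. As
in~\cite{JSV}, the requirement that every local state keeps an outgoing
transition is expressed in $\Phi$.

\smartpar{The Algorithm.}
Let $K\ge2$ bound all entries of vectors in $\ERR$, and let $r=(K-1)b$. Then
${\uparrow}\ERR$ has threshold $K$, and so does the set of dead configurations
of every $M(\delta')$. Algorithm~\ref{alg:repair} keeps the
counterexample-guided loop of~\cite{JSV}, but uses one graph search and learns
one clause per round.

\begin{algorithm}[t]
\caption{Repair of Disjunctive Systems}\label{alg:repair}
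\begin{algorithmic}[1]
\State $\Psi\gets\Phi$
\While{$\Psi$ has a model $\delta'$}
  \State search $\hat M_r(\delta')$ for a reachable state whose
  $K$-representative $s$ is in ${\uparrow}\ERR$ or dead in $M(\delta')$
  \If{there is none} \Return $\delta'$ \EndIf
  \State $T\gets$ the transitions used on the path found
  \State $D\gets$ the transitions of $\delta$ enabled in $s$
  \If{$s\in{\uparrow}\ERR$} $D\gets\emptyset$ \EndIf
  \State $\Psi\gets\Psi\land
  \bigl(\bigvee_{t\in T}\neg t\lor\bigvee_{t\in D}t\bigr)$
\EndWhile
\State \Return \emph{Unrealizable}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Soundness, Completeness, Termination]\label{thm:repair}
Algorithm~\ref{alg:repair} terminates. It returns a repair if one exists, and
\emph{Unrealizable} otherwise.
\end{theorem}

\begin{IEEEproof}
A returned $\delta'$ is a repair by Lemma~\ref{lem:threshold}. The clause
learned in a round excludes exactly the sets $\delta''$ with
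$T\subseteq\delta''$ and $D\cap\delta''=\emptyset$. For any such set, the path
found is a path of $\hat M_r(\delta'')$, and $s$ is in ${\uparrow}\ERR$ or dead
in $M(\delta'')$. By Lemma~\ref{lem:threshold}, no repair is excluded. The
current candidate is excluded, so there are at most $2^{|\delta|}$ rounds.
\end{IEEEproof}

If only safety is required, omit the test for dead configurations. The proof
is unchanged.

\section{Beyond Disjunctive Systems}\label{sec:bc}

\smartpar{Broadcast Protocols.}
A \emph{broadcast protocol} is a finite template $B$ with one initial state,
whose transitions are labeled $\tau$ (internal), $a!!$ (send message $a$), or
$a??$ (receive $a$). Every state has exactly one receiving transition for each
message. In a step of $B^n$, either one process takes a $\tau$-transition, or
one process sends a message and all others receive it. Deadlock detection asks
whether $B^n$ has a deadlocked run for some $n\ge1$.

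\smartpar{Two-Counter Machines.}
A \emph{two-counter machine} has a finite set $L$ of locations, including a
start location $\ell_0$ and a halting location $h$, and finitely many
instructions $(\ell,\mathit{op},\ell')$ with $\ell\ne h$. For $i\in\{1,2\}$,
the operation $\inc_i$ increments counter $i$, $\dec_i$ requires it to be
positive and decrements it, and $\zero_i$ requires it to be zero. The machine
\emph{halts} if it can reach location $h$ from $(\ell_0,0,0)$. Minsky proved
that halting is undecidable~\cite{Minsky}.

\begin{theorem}\label{thm:bc}
It is undecidable whether a given broadcast protocol has a deadlocked run for
some number of processes.
\end{theorem}

\begin{IEEEproof}
Given a machine, let $B$ have the states $L\times\{0,1,2,\bot\}$ and the
initial state $(\ell_0,0)$. We call the two components \emph{location} and
\emph{value}. Each instruction $(\ell,\mathit{op},\ell')$ is a message. It can
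be sent only from location $\ell$, and it sets the location of the sender and
of all receivers to $\ell'$. The following table gives the value that the
sender must have and the changes of values. All other receivers keep their
value.
\[
\begin{array}{c|c|c}
\mathit{op} & \text{sender} & \text{receivers}\\ \hline
\inc_i  & 0\mapsto i & \\
\dec_i  & i\mapsto 0 & \\
\zero_i & 0\mapsto 0 & i\mapsto\bot
\end{array}
\]
Finally, $(\ell,v)$ has a $\tau$-loop if $\ell\ne h$ or $v=\bot$.

In a reachable configuration all processes have the same location $\ell$. Call
it \emph{clean} if no value is $\bot$. It then \emph{encodes}
$(\ell,n_1,n_2)$, where $n_i$ processes have value $i$. By the choice of the
loops, and since nothing is sent from $h$, a reachable configuration is dead
exactly if it is clean and its location is $h$.

Suppose that $B^n$ has a deadlocked run. The value $\bot$ is permanent, so the
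whole run is clean. Each of its broadcasts is then a legal step of the encoded
machine. For $\inc_i$ and $\dec_i$ this is read off the table. For $\zero_i$,
the sender has value $0$, and no receiver has value $i$ because the result is
clean. The loops change nothing, so the machine halts.

Conversely, suppose that the machine halts after $m$ steps. Let $m+1$
processes broadcast its instructions in order. Some process always has value
$0$, since each step uses up at most one such process. A legal $\dec_i$ finds
a sender with value $i$, and a legal $\zero_i$ creates no $\bot$. So the run
ends in a clean configuration with location $h$, which is dead.
\end{IEEEproof}

The result carries over to systems $A\,{\parallel}\,B^n$, by adding a
one-state process $A$ that only receives. It also carries over to models that
offer rendezvous in addition to broadcasts.

\section{Related Work}\label{sec:related}

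Our four theorems correspond to Theorem~1, Corollary~1, Theorems~2--4 and
Theorem~5 of~\cite{JSV}; see also the journal version~\cite{BJSV}. We do not
revisit the extensions of repair to other system classes and to
automata-based specifications, or the experiments.

Moving processes in batches is the familiar \emph{copycat} argument, which the
halving proof of~\cite{JSV} also uses. That proof is already short, and for
Theorem~\ref{thm:01} alone we only save the bookkeeping of population sizes.
The larger saving is that the same lemma handles self-guards and replaces the
predecessor computation. Eichler, Jacobs and Weil-Kennedy~\cite{EJW} prove the
$01$-abstraction exact for a wider class of systems, and use it for
coverability as well. They establish forward and backward compatibility with
an order on configurations, where we use scaling. Their constraints cannot
express that a state holds at most one process, which self-guards require.

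Self-guards are covered by the cutoff method of Emerson and Kahlon~\cite{EK}
and of Au{\ss}erlechner, Jacobs and Khalimov~\cite{AJK}, and by the pruning
theorem of Esparza, Raskin and Weil-Kennedy~\cite{ERW}, which gives PSPACE
bounds for immediate observation nets. We therefore claim no new complexity
bound. The idea of preserving a few selected processes exactly comes from
these works. They go on to shrink the remaining population by cutting and
splicing local runs. This yields small witnesses, but a decision procedure
does not need it, and Lemma~\ref{lem:threshold} omits it.

For broadcasts, the proof in~\cite{JSV} adapts a construction of German and
Sistla~\cite{GS} to affine VASS. Undecidability for the latter can be found in
Blondin and Raskin~\cite{BR}, who in turn rely on the result of Araki and
Kasami for resets~\cite{AK}. Direct reductions from counter machines are known
for other broadcast problems. Esparza, Finkel and Mayr~\cite{EFM} give one for
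liveness, and from them we borrow the unary counters and the zero test that
evicts the processes of a counter. Guillou, Sangnier and Sznajder~\cite{GSS}
give one for the closely related question whether all processes can gather in
one state. Keeping a shared state in every process is a device of Czerner and
Jaax~\cite{CJ}. Applied to the program counter, it lets one broadcast do the
work of a controller and its handshakes.

\section{Conclusion and Future Work}

Closure under scaling suffices for deadlock detection in disjunctive systems,
and for their repair with respect to upward-closed error sets. For broadcast
protocols, a table with three rows turns halting into deadlock. We have not
implemented Algorithm~\ref{alg:repair}. How it compares in practice with the
backward search of~\cite{JSV} remains to be evaluated.

\end{document}
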